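# Hybrid ISTA Revisited: Short Convergence Proofs for Unfolding With Free-Form Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid ISTA, due to Zheng et al., places an arbitrary deep neural network (DNN) between two soft-thresholding steps and averages their outputs. Its main guarantee is that the variant HCISTA converges to an optimum at least as fast as ISTA. We give a short, self-contained proof of this guarantee. Convergence needs neither an assumption on the network nor the Kurdyka–Łojasiewicz (KŁ) theorem for semi-algebraic functions. The original statement combines a fixed objective with a rule that drives the regularization parameter to zero, and it is false if both are taken literally. One argument covers both consistent readings. For a constant parameter, convergence is always linear, and all the original rates follow with the same or better constants. For a vanishing parameter, the iterates converge to a minimizer of the limiting objective with gap $o(1/n)$, and an example shows that linear convergence can fail. We also prove the error bound for the learned variant HLISTA-CP in a few lines.

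## 1 Introduction

A sparse signal is commonly estimated from linear measurements $b\in\mathbb R^M$ by solving the Lasso problem

$$
\min_{x\in\mathbb R^N}\; F_\lambda(x)=f(x)+\lambda\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2. \tag{1}
$$

Here $A\ne0$ and $\|\cdot\|$ is the Euclidean norm. We put $L=\|A\|_2^2$. The iterative shrinkage-thresholding algorithm (ISTA) repeats the map $x\mapsto\mathcal S_{\lambda t}(x-t\nabla f(x))$, where $\mathcal S_\tau(z)_i=\operatorname{sgn}(z_i)\max\{|z_i|-\tau,0\}$. Its standard guarantee is an objective gap of $O(1/n)$ [2].

Unfolding turns the iterations into trainable layers [3], but convergence proofs for unfolded methods usually prescribe the form of each layer [4]. Zheng, Dai, Xue, Li, Zou and Xiong [1] proposed hybrid ISTA to lift this restriction. Their main result, Theorems 1–3 of [1], gives convergence and rates for HCISTA with trained or untrained networks.

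Their proof estimates a subgradient at the average of two thresholded vectors. This requires a bound on the network output and a rule that shrinks the regularization parameter. The KŁ theorem and a separate recursion for each range of exponents then finish the argument. We take subgradients only at the thresholded vectors, where the algorithm supplies them explicitly. Table 1 compares the two proofs.

**Table 1.** Two analyses of HCISTA.

| | Zheng et al. [1] | This paper |
|---|---|---|
| Bound on the network output | assumed for convergence | used only in Theorem 3 |
| KŁ theorem for semi-algebraic functions | invoked | not used |
| Subgradients taken at | the averaged point | thresholded points |
| Rate for constant $\lambda$ | depends on an undetermined exponent | always linear |

We obtain three things.

- We prove convergence of HCISTA for every network from three elementary lemmas. When $\lambda>0$ is constant, two of them suffice.
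- We recover all three rate statements of [1] for constant $\lambda$. For the vanishing parameter of [1], we show that the linear rate is false and prove a rate that still matches ISTA.
- We derive the error bound for HLISTA-CP, Theorem 4 of [1], from one thresholding estimate used twice.

Section 2 reviews earlier work. Sections 3 and 4 state the results for HCISTA and HLISTA. Section 5 discusses the formulation in [1], and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Learned Iterations With Convergence Guarantees

The closest work is [1], and we know of no later analysis of its iteration. The descent estimate in Lemma 1(ii) is already there. It rests on an inequality of Beck and Teboulle [2, Lemma 2.3], and we reprove both. Banert et al. [5] let a network choose a controlled deviation from a gradient or forward–backward step, and Heaton et al. [6] safeguard learned updates. Lemma 1(i) views HCISTA as a deviation scheme in the spirit of [5]. Our treatment of HLISTA-CP condenses the coherence argument of Chen et al. [4], as adapted in [1].

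### 2.2 Error Bounds for the Lasso Problem

Linear convergence through error bounds goes back to Luo and Tseng [7]. The inequality in Lemma 2 is known: it expresses the fact that the Lasso objective has KŁ exponent $1/2$ [8], [9]. We prove it directly, without Hoffman's bound. Splitting a function into finitely many pieces is a familiar device for this purpose; compare [9, Theorem 3.1].

### 2.3 Varying Regularization Parameters

Decreasing the parameter during the iteration is known as continuation [10]. Fest et al. [11] prove convergence of exact proximal gradient steps when $\lambda>0$ and $\sum_n|\lambda^n-\lambda|<\infty$. In our setting the limit may be zero, and summability has to be proved. Lemma 3 does this by extending the usual Łojasiewicz finite-length argument [12]. Its potential has the form of the concomitant Lasso objective [13] with a lower bound on the scale [14].

## 3 HCISTA: Convergence With Free-Form DNNs

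Let $T_n(y)=\mathcal S_{\lambda^nt^n}(y-t^n\nabla f(y))$. From any $x^0$, HCISTA computes

$$
v^n=T_n(x^n),\quad u^n=N_{\mathcal W^n}(v^n),\quad w^n=T_n(u^n),\quad x^{n+1}=\alpha^nv^n+(1-\alpha^n)w^n, \tag{2}
$$

where $N_{\mathcal W^n}$ is a DNN. In our proofs $u^n$ may be any vector. Write

$$
d_n=\|v^n-x^n\|,\qquad s_n=\|x^{n+1}-x^n\|.
$$

The parameters in [1] satisfy $\frac14<\delta^n<\frac12$, $\frac1{4\delta^nL}\le t^n\le\frac1L$, and

$$
\frac{\|u^n-x^n\|^2}{\|u^n-x^n\|^2+(1-2t^n\delta^nL)\,d_n^2}\le\alpha^n<1, \tag{3}
$$

except that $\alpha^n=1$ when $d_n=0$. Since $0<1-2t^n\delta^nL\le\frac12$, these conditions imply

$$
\frac1{2L}\le t^n\le\frac1L,\qquad 0\le\alpha^n\le1,\qquad (1-\alpha^n)\|u^n-x^n\|^2\le\frac{\alpha^n}2d_n^2. \tag{4}
$$

We use them only through (4).

For the regularization parameters, fix $\lambda\ge0$ and $C_\lambda>0$, and assume

$$
\lambda^n=\lambda+\varepsilon_n,\qquad 0\le\varepsilon_{n+1}\le\min\{\varepsilon_n,\,C_\lambda s_n\}. \tag{5}
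$$

This includes both readings of [1].

- The **constant schedule** has $\lambda>0$ and $\varepsilon_n\equiv0$. Every step addresses the same Lasso problem.
- The **vanishing schedule** has $\lambda=0$ and $\varepsilon_n>0$. This is exactly the rule in Eq. (9) of [1].

From now on $F=F_\lambda$, $F_*=\min F$ and $r_n=F(x^n)-F_*$. The minimum exists by coercivity if $\lambda>0$, and by least squares if $\lambda=0$. Conditions (2), (4) and (5) are assumed throughout this section.

The first lemma contains everything we need about one iteration.

**Lemma 1.** For every $n$:

(i) $d_n\le2s_n$.

(ii) $F_{\lambda^n}(x^{n+1})\le F_{\lambda^n}(x^n)-\frac L4s_n^2$.

(iii) $F_{\lambda^n}(x^{n+1})\le F_{\lambda^n}(v^n)+2Ld_n^2$.

(iv) $\operatorname{dist}(0,\partial F(T_ny))\le2L\|y-T_ny\|+\sqrt N\varepsilon_n$ for all $y\in\mathbb R^N$.

*Proof.* See Appendix A.1.

The second lemma converts small subgradients into small objective gaps.

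**Lemma 2.** If $p^n\in\partial F(y^n)$ and $p^n\to0$, then there is $\kappa$ such that $F(y^n)-F_*\le\kappa\|p^n\|^2$ for all large $n$.

*Proof.* See Appendix A.2.

The third lemma, about real sequences, handles the changing parameter.

**Lemma 3.** Let $a_n,r_n,g_n,\varepsilon_n$ be any nonnegative sequences, and let $K\ge1$. Suppose that for $n\ge n_0$:

(a) $a_n^2=r_n-r_{n+1}+\varepsilon_n(g_n-g_{n+1})$;

(b) $|g_{n+1}-g_n|\le Ka_n$ and $\varepsilon_{n+1}\le\min\{\varepsilon_n,Ka_n\}$;

(c) $\sqrt{r_n}\le K(a_n+\varepsilon_n)$.

Then $\sum_na_n<\infty$.

*Proof.* See Appendix A.3.

Together the lemmas give convergence.

**Theorem 1 (Convergence of HCISTA).** For any networks, $\sum_n\|x^{n+1}-x^n\|<\infty$, and $x^n$ converges to a minimizer $x^*$ of $F$.

*Proof.* See Appendix A.4.

This contains Theorems 1 and 2 of [1] under either schedule. The same estimates give the rate.

**Theorem 2 (Convergence Rate of HCISTA).** For any networks, the gap $V_n=F_{\lambda^n}(x^n)-F_*$ is nonincreasing, and $0\le r_n\le V_n=o(1/n)$. If $\varepsilon_n=O(q^n)$ for some $q\in(0,1)$, then $V_n$ and $\|x^n-x^*\|$ are $O(\bar q^{\,n})$ for some $\bar q\in(0,1)$.

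*Proof.* See Appendix A.5.

The linear rate applies to the constant schedule. It also applies to the choice $\lambda^n=0.999\min\{\lambda^{n-1},s_{n-1}\}$ used for untrained networks in [1].

Theorem 3 of [1] expresses its rates through two further hypotheses. The first is Assumption 1 of [1]:

$$
\|u^n-x^n\|\le\eta_cd_n\quad\text{whenever }d_n\ne0. \tag{6}
$$

The second is that $Ct^\theta/\theta$, with $C>0$ and $\theta\in(0,1]$, is a desingularising function for $F$. At $x^*$ this means

$$
(F(y)-F_*)^{1-\theta}\le C\operatorname{dist}(0,\partial F(y))\quad\text{for all $y$ near $x^*$ with }F(y)>F_*. \tag{7}
$$

**Theorem 3 (Rates in Terms of the Desingularising Function).** Take the constant schedule and assume (6) and (7).

1. If $\theta=1$, or if $d_n=0$ for some $n$, then $x^n=x^*$ for all large $n$.
2. If $\theta\in[\frac12,1)$, then $r_{n+1}\le\frac{P_0}{1+P_0}r_n$ for all large $n$, where $P_0=64C^2L(1+2\eta_c)^2$.
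3. If $\theta\in(0,\frac12)$, then for every $D>0$ there is $k_3$ such that $r_n\le[D/(n-k_3)]^{1/(1-2\theta)}$ for all $n>k_3$.

*Proof.* See Appendix A.6.

Each item implies its counterpart in [1]. There, item 1 asks for infinitely many $n$ with $d_n=0$, and item 3 has one particular value of $D$. Item 2 there gives a factor $P/(1+P)$ for every two steps, where

$$
P=\frac{9C^2C_{\max}^2}{L},\qquad C_{\max}=\max\big\{[(18+9\sqrt2)\eta_c+9+3\sqrt2]L,\;4\sqrt NC_\lambda\big\}.
$$

Since $C_{\max}\ge9(1+2\eta_c)L$, we have $P_0<P$. Our factor is therefore smaller, and it is gained at every step.

## 4 HLISTA: Linear Convergence With Learned Parameters

Fix $\mathbb S\subset\{1,\dots,N\}$ with $|\mathbb S|\ge2$. Let $\mathcal X$ be the set of signals with support $\mathbb S$ and entries of modulus at most $B$. In this section $x^*\in\mathcal X$ denotes the true signal, and $b=Ax^*$.

Call a matrix $W$ *admissible* if $W^TA$ has unit diagonal and off-diagonal entries of modulus at most $\mu$. In [1], $\mu$ is the generalized mutual coherence of $A$, which is the least value for which admissible matrices exist. Put

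$$
T_{W,\theta}(y)=\mathcal S_\theta\big(y+W^T(b-Ay)\big).
$$

HLISTA-CP is the iteration (2) with $x^0=0$, $v^n=T_{\overline W^n,\theta_1^n}(x^n)$ and $w^n=T_{\widehat W^n,\theta_2^n}(u^n)$. The matrices are admissible, and the thresholds are

$$
\theta_1^n=\mu\sup_{x^*\in\mathcal X}\|x^n-x^*\|_1,\qquad
\theta_2^n=\mu\sup_{x^*\in\mathcal X}\|u^n-x^*\|_1+\frac{\mu(N-|\mathbb S|)}{|\mathbb S|-1}\|u^n\|_1. \tag{8}
$$

Inside the suprema, the iterates are functions of $x^*$. The weights satisfy $\theta_2^n/(\theta_1^n+\theta_2^n)\le\alpha^n<1$, except that $\alpha^n=1$ when $\theta_1^n=0$.

**Theorem 4 (Recovery Error of HLISTA-CP).** For all $x^*\in\mathcal X$ and all $n$,

$$
\operatorname{supp}(x^n)\subset\mathbb S,\qquad\|x^n-x^*\|\le|\mathbb S|\,B\,(4\mu|\mathbb S|-2\mu)^n.
$$

In particular, convergence is linear if $|\mathbb S|<(2+1/\mu)/4$.

*Proof.* See Appendix B.

This is Theorem 4 of [1]. We do not treat the other learned variants in that paper.

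## 5 Discussion

### 5.1 Which Objective Is Minimized

The proof in [1] telescopes its descent estimate with a single objective, which presumes a constant $\lambda^n$. Its subgradient estimate uses the vanishing schedule, which forces $\lambda^n\to0$. These two conditions cannot hold together.

The distinction affects the conclusion. Under the vanishing schedule, Theorem 1 gives $\nabla f(x^*)=0$. If $x^*$ also minimized $F_\tau$ for some $\tau>0$, then $0\in\partial\|\cdot\|_1(x^*)$. Hence $x^*=0$ and $A^Tb=0$. Outside this trivial case, the limit solves no Lasso problem with a positive parameter. Theorem 2 of [1] must therefore refer to the objective with parameter $\lim_n\lambda^n$, as our Theorem 1 does.

### 5.2 Rates Under the Vanishing Schedule

The next example shows that Theorem 3 cannot be extended to the vanishing schedule.

**Proposition 1.** Let $A=(1\;\;0)$ and $b=1$, and let every network be the identity. Let $(\lambda^n)$ be any nonincreasing summable sequence in $(0,1)$. Then some run of HCISTA with these parameters obeys all the parameter rules of [1], satisfies (6), and has

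$$
x^n=\Big(1-\lambda^{n-1},\;2+\tfrac65\sum_{k\ge n}\lambda^k\Big),\qquad n\ge1.
$$

*Proof.* See Appendix A.7.

Here $F=f$ satisfies (7) with $C=1$ for every $\theta\le\frac12$. Yet $\lambda^n=(n+2)^{-2}$ gives $r_n=\frac12(n+1)^{-4}$. This contradicts item 2 of [1, Theorem 3], and item 3 for $\frac38<\theta<\frac12$.

Measuring the gap differently does not restore a linear rate. We have $V_n\ge2\lambda^n$, and $F_\tau(x^n)-F_\tau(x^*)\sim6\tau/(5n)$ for fixed $\tau>0$. Moreover, the choices $\lambda^n=(n+2)^{-1-c}$ with small $c>0$ show that the exponent in $V_n=o(1/n)$ is optimal.

## 6 Conclusion

The balancing rule of HCISTA keeps each update close to an ISTA step, whatever the network returns. The Lasso objective is quadratic on each sign pattern. These two facts give linear convergence for a constant parameter, and one scalar potential extends convergence to an adaptive parameter. To use continuation and still solve a prescribed Lasso problem, one should apply the adaptive rule to $\lambda^n-\lambda$, as in (5).

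## Appendix A: Proofs for HCISTA

### A.1 Proof of Lemma 1

Drop the index $n$, and write $G=F_{\lambda^n}$ and $x^+=x^{n+1}$.

(i) The eigenvalues of $I-tA^TA$ lie in $[0,1]$, and soft thresholding is nonexpansive. Hence $T$ is nonexpansive. By (4),

$$
\|x^+-v\|^2=(1-\alpha)^2\|Tu-Tx\|^2\le\tfrac12\alpha(1-\alpha)d^2\le d^2/8.
$$

Thus $s\ge d-d/\sqrt8\ge d/2$.

(ii) The point $Ty$ minimizes the $(1/t)$-strongly convex function

$$
Q(z)=f(y)+\langle\nabla f(y),z-y\rangle+\tfrac1{2t}\|z-y\|^2+\lambda^n\|z\|_1.
$$

Also $G(z)\le Q(z)\le G(z)+\frac1{2t}\|z-y\|^2$, because $f$ is convex and $tL\le1$. Therefore

$$
G(Ty)\le G(z)+\tfrac1{2t}\big(\|z-y\|^2-\|z-Ty\|^2\big)\qquad\text{for all }y,z. \tag{9}
$$

Take $z=x$ and average the cases $y=x$ and $y=u$ with weights $\alpha$ and $1-\alpha$. Convexity and (4) give

$$
\begin{aligned}
G(x)-G(x^+)&\ge\tfrac1{2t}\big(\alpha d^2+(1-\alpha)\|w-x\|^2-(1-\alpha)\|u-x\|^2\big)\\
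&\ge\tfrac1{4t}\big(\alpha d^2+(1-\alpha)\|w-x\|^2\big)\ge\tfrac L4s^2.
\end{aligned}
$$

(iii) Take $z=v$ and $y=u$ in (9). Convexity and (4) give

$$
G(x^+)-G(v)\le(1-\alpha)L\|u-v\|^2\le2L(1-\alpha)\big(\|u-x\|^2+d^2\big)\le2Ld^2.
$$

(iv) Since $z=Ty$ minimizes $Q$, there is $\xi\in\partial\|\cdot\|_1(z)\subset[-1,1]^N$ with $\nabla f(y)+(z-y)/t+\lambda^n\xi=0$. So $\partial F(z)$ contains

$$
\nabla f(z)+\lambda\xi=(I/t-A^TA)(y-z)-\varepsilon\xi.
$$

The matrix $I/t-A^TA$ has norm at most $1/t\le2L$. ∎

### A.2 Proof of Lemma 2

Let $h$ be a convex polynomial of degree at most two on a Euclidean space, with $\inf\|\nabla h\|=0$. The range of $\nabla h$ is an affine subspace, hence closed, so $h$ has a minimizer. Diagonalizing the Hessian gives

$$
0\le h-\min h\le\kappa_h\|\nabla h\|^2, \tag{10}
$$

where $1/(2\kappa_h)$ is the least positive eigenvalue. If there is none, $h$ is constant and any $\kappa_h\ge0$ works. Taking $h=f$ settles the case $\lambda=0$.

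Now let $\lambda>0$, and let $z$ minimize $F$. The inequalities

$$
\lambda\|y^n\|_1\le F(y^n)\le F_*+\|p^n\|\,\|y^n-z\|
$$

show first that $(y^n)$ is bounded, and then that $F(y^n)\to F_*$.

Let $\sigma\in\{-1,0,1\}^N$ be the sign vector of infinitely many $y^n$. On the subspace $E=\{y:y_i=0\text{ whenever }\sigma_i=0\}$, define $h(y)=f(y)+\lambda\langle\sigma,y\rangle$. For these $n$ we have $h(y^n)=F(y^n)$, and $\nabla h(y^n)$ is the orthogonal projection of $p^n$ onto $E$. Thus (10) applies and gives

$$
0\le F(y^n)-\min h\le\kappa_h\|p^n\|^2.
$$

Letting $n\to\infty$ along these indices shows that $\min h=F_*$. There are finitely many sign vectors, and for large $n$ only those occurring infinitely often remain. Take the largest of their constants $\kappa_h$. ∎

### A.3 Proof of Lemma 3

Put $\beta=4K^4$ and $\rho_n=\max\{\varepsilon_n,\sqrt{r_n/\beta}\}$. If $\rho_n=0$ for some $n\ge n_0$, then (a) and (b) give $a_n=\rho_{n+1}=0$, and all later terms vanish. So assume $\rho_n>0$ for $n\ge n_0$, and define

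$$
\Phi_n=g_n+\min_{\rho\ge\varepsilon_n,\ \rho>0}\Big(\frac{r_n}\rho+\beta\rho\Big)=g_n+\frac{r_n}{\rho_n}+\beta\rho_n\ge0.
$$

By (c), $0\le\rho_n-\varepsilon_n\le a_n/(2K)$. Since $\rho_n\ge\varepsilon_{n+1}$, the value $\rho_n$ is allowed in the minimum defining $\Phi_{n+1}$. With (a) and (b), this gives

$$
\begin{aligned}
\rho_n(\Phi_n-\Phi_{n+1})&\ge r_n-r_{n+1}+\rho_n(g_n-g_{n+1})\\
&=a_n^2+(\rho_n-\varepsilon_n)(g_n-g_{n+1})\ge\tfrac12a_n^2.
\end{aligned}
$$

For $n>n_0$ we have $\rho_n\le Ka_{n-1}+a_n/(2K)$. The arithmetic–geometric mean inequality then yields

$$
a_n\le\frac{\rho_n}{2K}+K(\Phi_n-\Phi_{n+1})\le\frac{a_{n-1}}2+\frac{a_n}4+K(\Phi_n-\Phi_{n+1}).
$$

Summing, $\sum_{n=n_0+1}^ma_n\le2a_{n_0}+4K\Phi_{n_0+1}$ for every $m$. ∎

### A.4 Proof of Theorem 1

Put $g_n=\|x^n\|_1$. By Lemma 1(ii), we may define $a_n\ge0$ by

$$
a_n^2=F_{\lambda^n}(x^n)-F_{\lambda^n}(x^{n+1}).
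$$

This is condition (a) of Lemma 3. By Lemma 1(i)–(ii),

$$
d_n\le2s_n\le4a_n/\sqrt L. \tag{11}
$$

Together with (5) and $|g_{n+1}-g_n|\le\sqrt Ns_n$, this gives (b) for large enough $K$.

Since $\varepsilon_n$ is nonincreasing, the gap $V_n=r_n+\varepsilon_ng_n$ satisfies

$$
0\le V_{n+1}\le V_n-a_n^2. \tag{12}
$$

Hence $a_n\to0$, and so $d_n\to0$ and $\varepsilon_n\to0$. Lemma 1(iv) with $y=x^n$ and Lemma 2 now give, for large $n$,

$$
F(v^n)-F_*\le\kappa\big(2Ld_n+\sqrt N\varepsilon_n\big)^2.
$$

Lemma 1(iii) says that $F_{\lambda^n}(x^n)\le a_n^2+2Ld_n^2+F_{\lambda^n}(v^n)$. Subtracting $F_*+\varepsilon_ng_n$, we obtain

$$
r_n\le a_n^2+2Ld_n^2+\sqrt N\varepsilon_nd_n+\kappa\big(2Ld_n+\sqrt N\varepsilon_n\big)^2.
$$

By (11), this is (c), after enlarging $K$.

Lemma 3 and (11) give $\sum_ns_n<\infty$, so $x^n$ converges. By (c), $r_n\to0$, so the limit minimizes $F$. ∎

### A.5 Proof of Theorem 2

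The sequences $g_n$ and $\varepsilon_n$ are bounded. So (c) gives a constant $K'>1$ with

$$
V_n\le K'(a_n^2+\varepsilon_n)\qquad\text{for large }n.
$$

The right side is summable, since $\sum_na_n<\infty$ and $\varepsilon_{n+1}\le Ka_n$. By (12), $V_n$ is nonincreasing. Hence $nV_{2n}\le\sum_{k>n}V_k\to0$, and $V_n=o(1/n)$.

Inserting the same bound in (12) gives

$$
V_{n+1}\le(1-1/K')V_n+\varepsilon_n.
$$

If $\varepsilon_n$ decays geometrically, so does $V_n$. Then so do $s_n\le2\sqrt{V_n/L}$ and $\|x^n-x^*\|\le\sum_{k\ge n}s_k$. ∎

For the constant schedule, (a) and (c) give $r_{n+1}\le(1-K^{-2})r_n$ directly. In that case neither theorem needs Lemma 3.

### A.6 Proof of Theorem 3

By Lemma 1(ii), the sequence never leaves a minimizer. If $d_n=0$, then $x^n$ is a minimizer by Lemma 1(iv), and all three items hold. So assume $d_n\ne0$ for all $n$.

By (6) and nonexpansiveness, $\|w^n-v^n\|\le\|u^n-x^n\|\le\eta_cd_n$. Hence $v^n,w^n\to x^*$ and $\|w^n-u^n\|\le(1+2\eta_c)d_n$. For $y\in\{v^n,w^n\}$, Lemma 1(iv) and (i) give

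$$
\operatorname{dist}(0,\partial F(y))\le4L(1+2\eta_c)s_n\to0.
$$

If $\theta=1$, then (7) forces $v^n$ and $w^n$ to be minimizers for large $n$. By convexity, so is $x^{n+1}$. This proves item 1.

If $\frac12\le\theta<1$, then for large $n$ we have $F(y)-F_*\le1$, and (7) gives $F(y)-F_*\le C^2\operatorname{dist}(0,\partial F(y))^2$. By convexity and Lemma 1(ii),

$$
r_{n+1}\le16C^2L^2(1+2\eta_c)^2s_n^2\le P_0(r_n-r_{n+1}).
$$

This proves item 2.

Finally, $r_n$ decays geometrically by Theorem 2. So $r_n\le(D/n)^{1/(1-2\theta)}$ for all $n$ beyond some $k_3$, which implies item 3. ∎

### A.7 Proof of Proposition 1

Here $L=1$. Take $t^n=1$, $\delta^n=\frac38$, $\alpha^n=\frac45$, $C_\lambda=1$ and $x^0=(0,\,2+\frac65\sum_k\lambda^k)$.

Whenever $y_2\ge1$, we have $T_n(y)=(1-\lambda^n,\,y_2-\lambda^n)$. So if $x_2^n\ge2$, then

$$
x^{n+1}=\big(1-\lambda^n,\;x_2^n-\tfrac65\lambda^n\big).
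$$

The formula follows by induction. Since $u^n=v^n\ne x^n$, the lower bound in (3) equals $\frac45$, and (6) holds with $\eta_c=1$. Finally $s_n\ge\frac65\lambda^n\ge\lambda^{n+1}$, so the vanishing schedule is obeyed. ∎

## Appendix B: Proof for HLISTA

Write $k=|\mathbb S|$, and let $W$ be admissible. We claim that if

$$
\theta\ge\mu\|y-x^*\|_1+\frac{\mu}{k-1}\|y_{\mathbb S^c}\|_1, \tag{13}
$$

then $z=T_{W,\theta}(y)$ is supported in $\mathbb S$ and $\|z-x^*\|_1\le(2k-1)\theta$.

Put $h=y-x^*$. Then $z=\mathcal S_\theta(x^*+e)$ with $e=(I-W^TA)h$, and

$$
|e_i|\le\mu(\|h\|_1-|h_i|)\le\theta.
$$

So $z_i=0$ outside $\mathbb S$. Thresholding moves each coordinate by at most $\theta$, and therefore

$$
\|z-x^*\|_1\le k\theta+\sum_{i\in\mathbb S}|e_i|\le k\theta+\mu(k-1)\|h\|_1+\mu\|y_{\mathbb S^c}\|_1\le(2k-1)\theta.
$$

This proves the claim.

To prove Theorem 4, suppose that $x^n$ is supported in $\mathbb S$, as $x^0$ is. By (8), condition (13) holds for $(x^n,\theta_1^n)$. It also holds for $(u^n,\theta_2^n)$, because either $N-k\ge1$ or $\mathbb S^c$ is empty. Hence $x^{n+1}$ is supported in $\mathbb S$.

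The rule for $\alpha^n$ gives $(1-\alpha^n)\theta_2^n\le\alpha^n\theta_1^n$. Thus, for every $x^*\in\mathcal X$,

$$
\|x^{n+1}-x^*\|_1\le(2k-1)\big(\alpha^n\theta_1^n+(1-\alpha^n)\theta_2^n\big)\le2(2k-1)\theta_1^n.
$$

So $m_n=\sup_{x^*\in\mathcal X}\|x^n-x^*\|_1$ satisfies $m_{n+1}\le(4\mu k-2\mu)m_n$. Since $m_0\le kB$ and $\|\cdot\|\le\|\cdot\|_1$, the theorem follows. ∎
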